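\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Stable solvability of stochastic absolute value equations with partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic absolute value equations on finite probability spaces, where each variable is chosen with its own information and each equation holds in conditional expectation. A compact set of coefficient matrices is called stably solvable if a solution exists for every finite distribution on the set, every right-hand side, every information structure, nested or not, and every sufficiently small random perturbation of the diagonal. We prove that this holds if and only if, after changing the signs of some variables, $Ax-|x|$ is coercive in a weighted $\ell_p$ sense on each strongly connected component of a sign graph. For stochastic linear complementarity problems, the exact condition is an $\ell_p$ form of strict copositivity. In neither case is $p=2$ enough. When the condition fails, deciding solvability of the perturbed problems is NP-complete, provided that the set is finite, rational, irreducible and not sign-similar to a set of $Z$-matrices, and that its diagonal entries exceed $1$ (or $0$, for complementarity problems).
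\end{abstract}

\section{Introduction}

Let $\Omega$ be a finite probability space, and let $A(\omega)\in\R^{n\times n}$ and $b(\omega)\in\R^n$ be random. The stochastic absolute value equations (SAVE) of Du, Sun, Niu and Zhang \cite{du} ask for one vector $x$ with
\begin{equation}\label{orig}
A(\omega)x-|x|=b(\omega),\qquad \omega\in\Omega .
\end{equation}
This system is overdetermined and usually has no solution. We relax it by letting each variable depend on what is known when it is chosen. Let $\cF_1,\dots,\cF_n$ be partitions of $\Omega$, and call $x:\Omega\to\R^n$ \emph{adapted} if each $x_i$ is constant on the cells of $\cF_i$. We look for an adapted $x$ such that
\begin{equation}\label{save}
E[(Ax-|x|-b)_i\mid\cF_i]=0,\qquad i=1,\dots,n .
\end{equation}
The corresponding stochastic linear complementarity problem (SLCP) is to find an adapted $z$ such that
\begin{equation}\label{slcp}
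0\le z_i\ \perp\ E[(Az-b)_i\mid\cF_i]\ge0,\qquad i=1,\dots,n .
\end{equation}
Trivial partitions give the expected value formulation \cite{du,gur}. Nested partitions give two-stage and multistage problems \cite{csx,rw}. General partitions occur in games with private information \cite{ui}.

The first question about these problems is whether a solution exists. For a single deterministic equation, this is NP-hard to decide \cite{man}. Solvability for all right-hand sides, which for complementarity problems is the $Q$-property, is mostly treated through sufficient conditions and mapping degree \cite{cps,hla,mm,rad}. An exception is Cottle's theorem \cite{cot}: all principal submatrices of a matrix are $Q$-matrices if and only if the matrix is strictly semimonotone. With random data, one either minimizes an expected residual \cite{cf,du}, or derives existence from coercivity \cite{rav}, monotonicity \cite{csx,ui} or pseudomonotonicity \cite{cui}. The closest converse that we know is due to Miyashita and Ui \cite{mu}. For linear best responses, they give a numerical range condition for uniqueness under all information structures, and show that it is necessary for symmetric interactions. To our knowledge, no necessary and sufficient condition for existence alone has been given for \eqref{save} or \eqref{slcp}.

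In this paper, we give such a condition for the following notion of existence. An \emph{instance over} a set of matrices is a choice of $\Omega$, $A$, $b$ and $\cF_1,\dots,\cF_n$ in which all $A(\omega)$ belong to that set. Throughout, $\cA\subset\R^{n\times n}$ is nonempty and compact, and
$$\cA_\eps=\{A+\Delta : A\in\cA,\ \Delta\text{ diagonal},\ \max_i|\Delta_{ii}|<\eps\}.$$
We call $\cA$ \emph{stably solvable} if, for some $\eps>0$, every instance over $\cA_\eps$ has a solution. For SLCP, we prove that $\cA$ is stably solvable exactly when an inequality
$$\sum_i w_iz_i^{p-1}(Az)_i>0\qquad(A\in\cA,\ 0\ne z\ge0)$$
holds on each strongly connected component of the graph of negative entries, with positive weights $w_i$ and an exponent $1<p<\infty$ that may depend on the component. For SAVE, we prove a signed version of this statement. Thus existence under all information structures is always due to coercivity, but not always to Euclidean coercivity. Under irreducibility, sign and diagonal assumptions on a finite rational set $\cA$, we also obtain a dichotomy: either $\cA$ is stably solvable, or solvability of instances over $\cA_\eps$ is NP-complete for every rational $\eps>0$. The necessity proofs use partitions that need not be nested. For nested partitions alone, we claim only sufficiency.

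The paper is arranged as follows. Section 2 reduces both problems to piecewise linear equations and shows how an unsolvable subsystem produces an unsolvable instance. Section 3 proves a theorem of the alternative, which is the source of the exponent $p$. Section 4 gives the existence conditions, with special cases and examples. Section 5 proves the dichotomy, and Section 6 contains the conclusions.

\section{Piecewise linear formulation}

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and $e_i$ for the unit vectors. Vector inequalities are componentwise. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$. All points of $\Omega$ have positive probability.

\begin{definition}
A \emph{layout} over a set $\mathcal B$ of $n\times n$ matrices consists of a nonempty finite set $V$ of nodes and finitely many scenarios. Each node $v$ has an owner $i(v)\in\{1,\dots,n\}$. Each scenario $k$ has a weight $\pi_k>0$, a matrix $A^k\in\mathcal B$ and a set $V_k\subseteq V$ of nodes with distinct owners. We require $m_v=\sum_{k:\,v\in V_k}\pi_k>0$ for all $v$. The \emph{lift} of the layout is the matrix
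$$G_{uv}=\frac1{m_u}\sum_{k:\,u,v\in V_k}\pi_k\,a^k_{i(u)i(v)},\qquad u,v\in V .$$
\end{definition}

An instance gives a layout whose scenarios are the points of $\Omega$ and whose nodes with owner $i$ are the cells of $\cF_i$. Conversely, a layout in which every $V_k$ has $n$ nodes arises in this way, after normalizing the weights. Adapted vectors are then elements of $\R^V$. Put
$$\Phi_G(x)=Gx-|x|\ \text{ for SAVE},\qquad \Phi_G(x)=Gx^+-x^-\ \text{ for SLCP}.$$
Both problems become $\Phi_G(x)=\beta$, with $z=x^+$ in \eqref{slcp}. Here $\beta_v$ is the conditional mean of $b_{i(v)}$ on the cell $v$, so every $\beta\in\R^V$ occurs. The results of this section hold for both choices of $\Phi_G$.

\begin{lemma}\label{ops}
Let $G$ be a lift over $\cA_\eps$. Then so are the following matrices:
\begin{itemize}
\item[(a)] every principal submatrix of $G$;
\item[(b)] $G+\Delta$, for every sufficiently small diagonal $\Delta$;
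\item[(c)] $(I-\Theta)G+\Theta D$, where $\Theta$ and $D$ are diagonal, $0\le\Theta_{vv}<1$, and $D_{vv}$ is the $i(v)$th diagonal entry of some $A^v\in\cA$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), delete nodes. For (b), add $\Delta_{vv}$ to $a^k_{i(v)i(v)}$ whenever $v\in V_k$. For (c), whenever $\Theta_{vv}>0$, add a scenario with node set $\{v\}$, matrix $A^v$ and weight $m_v\Theta_{vv}/(1-\Theta_{vv})$.
\end{proof}

The map $\Phi_G$ is continuous, and it is linear on each orthant. We call $G$ \emph{nondegenerate} if all these linear pieces are nonsingular. For any $G$, the matrix $G-\tau I$ is nondegenerate for all but finitely many $\tau$. If $G$ is nondegenerate, then $\|\Phi_{G'}(x)\|\ge c\|x\|$ with one $c>0$ for all $G'$ near $G$. By compactness, a point outside the range of $\Phi_G$ then stays outside the range of $\Phi_{G'}$ for $G'$ near $G$. An \emph{obstruction} is a nondegenerate lift $G$ for which $\Phi_G$ is not onto. Hence a lift close enough to an obstruction is an obstruction.

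\begin{lemma}\label{embed}
If there is an obstruction over $\cA_\eps$, then some instance over $\cA_\eps$ has no solution.
\end{lemma}

\begin{proof}
Let $G$ be an obstruction and let $\beta$ lie outside the range of $\Phi_G$. Choose a nondegenerate $A^0\in\cA_\eps$. Add $n$ \emph{base nodes}, one for each owner, and a scenario of weight $1$ with matrix $A^0$ that consists of these nodes. Multiply the old weights by $\delta$, and complete each old $V_k$ to $n$ nodes by adding base nodes. This is the layout of an instance. As $\delta\downarrow0$, its lift tends to a nondegenerate matrix of the form
$$G^0=\begin{pmatrix}A^0&0\\ B&G\end{pmatrix}.$$
The equation $\Phi_{G^0}(y,x)=(0,\beta)$ forces $y=0$ and $\Phi_G(x)=\beta$, so it has no solution. The same is therefore true for small $\delta>0$.
\end{proof}

We say that $x\ne0$ is \emph{reversed} by $G$ if $x_v\Phi_G(x)_v\le0$ for all $v$, and \emph{strictly reversed} if all these products are negative. The next lemma is a standard use of mapping degree.

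\begin{lemma}\label{degree}
If $G$ has no reversed vector, then $\Phi_G$ is onto.
\end{lemma}

\begin{proof}
For $0\le t\le1$, the map $\Psi_t(x)=(1-t)\Phi_G(x)+tx$ vanishes only at $0$. By homogeneity and compactness, $\|\Psi_t(x)\|\ge c\|x\|$ with $c>0$. So, on a large ball, $\Phi_G(x)-\beta$ has the same degree as $x-\beta$, namely $1$.
\end{proof}

\section{A theorem of the alternative}

Let $\cC$ be a nonempty bounded set of $m\times m$ matrices. Its \emph{graph} has an arc $i\to j$ if $i\ne j$ and $c_{ij}<0$ for some $C\in\cC$. The strongly connected components are called \emph{blocks}.

\begin{definition}
The set $\cC$ is \emph{power copositive} if, for every block $J$, there are $p\in(1,\infty)$, $c>0$ and weights $w_i>0$ such that
\begin{equation}\label{cop}
\sum_{i\in J}w_iz_i^{p-1}(Cz)_i\ge c\sum_{i\in J}w_iz_i^p
\end{equation}
for all $C\in\cC$ and all $z\ge0$ supported in $J$.
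\end{definition}

Up to normalization, the left side of \eqref{cop} is Lumer's semi-inner product \cite{lum} for a weighted $\ell_p$ norm.

\begin{lemma}\label{easy}
Let $\cC$ be power copositive, and let $C\in\cC$ and $z\ge0$ be random on a finite probability space. If $E[z_i^s(Cz)_i]\le0$ for all $i$ and all $s>0$, then $z=0$.
\end{lemma}

\begin{proof}
Otherwise, among the blocks on which $z$ is not identically zero, choose a block $J$ with no arc to any of the others. Let $z^J$ agree with $z$ on $J$ and vanish elsewhere. Then $(Cz)_i\ge(Cz^J)_i$ for $i\in J$. So \eqref{cop} gives $\sum_{i\in J}w_iE[z_i^{p-1}(Cz)_i]>0$, a contradiction.
\end{proof}

A \emph{list} over $\cC$ is a nonempty finite family of triples $(\pi_k,C^k,z^k)$ with $\pi_k>0$, $C^k\in\cC$ and $0\ne z^k\ge0$. We use the following case of P\'olya's theorem \cite[Theorem 56]{hlp}: if a real Laurent polynomial $g(\zeta)$ is negative for all $\zeta>0$, then $(1+\zeta)^Ng(\zeta)$ has no positive coefficient for all large $N$. The passage from signs at each point and at the two ends to signs of coefficients is in the spirit of \cite{emt}.

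\begin{theorem}\label{alt}
Suppose that $\cC$ is not power copositive. Then, for every $\eta>0$, there is a list over $\cC-\eta I$ such that
\begin{equation}\label{levels}
\sum_{k:\,z_i^k=t}\pi_k(C^kz^k)_i\le0\qquad\text{for all $i$ and all $t>0$}.
\end{equation}
\end{theorem}

\begin{proof}
We restrict to a block on which \eqref{cop} cannot be satisfied, and replace $\cC$ by $\cC-\eta I$. Now the graph is strongly connected, and there are no $p\in(1,\infty)$ and $w>0$ with
\begin{equation}\label{no}
\sum_iw_iz_i^{p-1}(Cz)_i\ge-\frac\eta2\sum_iw_iz_i^p\qquad\text{for all }C\in\cC,\ z\ge0 .
\end{equation}
If $m=1$, some $C$ is negative and one triple suffices. Let $m\ge2$. Young's inequality $z_i^{p-1}z_j\le(1-\frac1p)z_i^p+\frac1pz_j^p$ gives
\begin{equation}\label{young}
\sum_iw_iz_i^{p-1}(Cz)_i\ge\sum_iw_iz_i^p\Big(c_{ii}-\big(1-\tfrac1p\big)\sum_{j\ne i}c_{ij}^--\frac1p\sum_{j\ne i}\frac{w_j}{w_i}c_{ji}^-\Big).
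\end{equation}
The \emph{symbol} of a list is the function $f:\R\to\R^m$ given by
$$f_i(s)=\sum_{k:\,z_i^k>0}\pi_k(z_i^k)^s(C^kz^k)_i .$$
Joining two lists adds their symbols. For $\lambda,r>0$, replacing each $(\pi_k,z^k)$ by $(\lambda\pi_k/r,\,rz^k)$ multiplies the symbol by $\lambda r^s$.

\medskip\noindent\emph{Step 1. For each $s\in\R$, some symbol satisfies $f(s)<0$.}
Otherwise, the convex cone of all vectors $f(s)$ misses the open negative orthant. Separation gives $0\ne w\ge0$ with
\begin{equation}\label{sep}
\sum_{i:\,z_i>0}w_iz_i^s(Cz)_i\ge0\qquad\text{for all }C\in\cC,\ z\ge0 .
\end{equation}
If $w_i>0=w_j$ and $c_{ij}<0$, then $z=e_i+te_j$ violates \eqref{sep} for large $t$. By strong connectivity, $w>0$.

If $s>0$, then \eqref{sep} implies \eqref{no} with $p=s+1$, which is impossible. If $s<0$, take $i\ne j$ and $C$ with $c_{ij}<0$. For $z=te_i+e_j$ and $t\downarrow0$, the left side of \eqref{sep} tends to $-\infty$. If $s=0$, take $z=e_i+t\sum_{j\ne i,\,c_{ji}<0}e_j$ and let $t\downarrow0$. This gives $w_ic_{ii}\ge\sum_{j\ne i}w_jc_{ji}^-$ for all $i$ and $C$. Then \eqref{young} implies \eqref{no} for $p$ close to $1$. Each case is a contradiction.

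\medskip\noindent\emph{Step 2. Large $|s|$.}
Fix $\Lambda>\sup_{C,i}|c_{ii}|$ and put
$$T_i(u)=\sup_{C\in\cC}\Big((\Lambda-c_{ii})u_i+\sum_{j\ne i}c_{ij}^-u_j\Big).$$
Brouwer's theorem, applied to $T(u)/\|T(u)\|_1$ on the unit simplex, gives $0\ne u\ge0$ with $T(u)=\lambda u$. If $u_i=0$ and $i\to j$, then $u_j=0$. Hence $u>0$. Suppose that $\lambda\le\Lambda$. Then $c_{ii}u_i\ge\sum_{j\ne i}c_{ij}^-u_j$ for all $i$ and $C$. Apply \eqref{young} with unit weights to $U^{-1}CU$ and $U^{-1}z$, where $U=\mathrm{diag}(u)$. For large $p$, we obtain \eqref{no} with $w_i=u_i^{-p}$. So $\lambda>\Lambda$.

Consequently, for each $i$ there is $C^i\in\cC$ such that
$$z^i=u_ie_i+\theta\sum_{j\ne i,\ c^i_{ij}<0}u_je_j$$
satisfies $(C^iz^i)_i<0$ when $\theta<1$ is close to $1$. Let $f^{\rm hi}$ be the symbol of these $m$ triples, with unit weights. In coordinate $i$, the largest value is taken by $z^i$ alone. Hence $f^{\rm hi}(s)<0$ for large $s$.

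Next, for each $i$ choose $j\ne i$ and $C$ with $c_{ij}<0$, and take the triple $(1,C,te_i+e_j)$ with a common small $t>0$. In coordinate $i$, the smallest positive value is taken by this triple alone, and its term is negative. So the symbol $f^{\rm lo}$ of these triples is negative for large $-s$.

In each coordinate, one term dominates by a strict margin. Thus there is $s_0>0$ such that $f^{\rm hi}<0$ on $[s_0,\infty)$ and $f^{\rm lo}<0$ on $(-\infty,-s_0]$, and this remains true, with the same $s_0$, under small changes of the positive coordinates of the vectors.

\medskip\noindent\emph{Step 3. A symbol that is negative everywhere.}
Let $X=[-s_0-2,s_0+2]$. By Step 1 and a partition of unity, there are finitely many symbols $f^l$ and continuous functions $\chi_l\ge0$ with $\sum_l\chi_lf^l<0$ on $X$. Regard $\chi_l$ as a function of $e^s/(1+e^s)$, extend it to a nonnegative continuous function on $[0,1]$, and replace it by its Bernstein polynomial of large degree $N$. The inequality persists. After multiplication by $(1+e^s)^N$, each multiplier is a polynomial in $e^s$ with nonnegative coefficients. So there is a symbol $f^{\rm mid}$ that is negative on $X$.

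In the lists of $f^{\rm mid}$, $f^{\rm hi}$ and $f^{\rm lo}$, round all positive coordinates to integer powers of a number $r>1$. If $r$ is close to $1$, the three sign properties are preserved. The symbols are now Laurent polynomials in $\zeta=r^s$. For a positive integer $N$,
$$g(s)=f^{\rm mid}(s)+r^{N(s-s_0-1)}f^{\rm hi}(s)+r^{-N(s+s_0+1)}f^{\rm lo}(s)$$
is again the symbol of a list whose positive coordinates are integer powers of $r$. At each point of $X$, each of the last two terms is negative or uniformly $O(r^{-N})$. So $g<0$ on $X$ for large $N$. For $s\ge s_0+2$ and a suitable constant $K$,
$$f_i^{\rm hi}(s)\le-r^{-Ks},\qquad |f_i^{\rm mid}(s)|+|f_i^{\rm lo}(s)|\le r^{Ks},\qquad s-s_0-1\ge\frac{s}{s_0+2}.$$
So $g<0$ on this half-line for large $N$. The case $s\le-s_0-2$ is symmetric.

\medskip\noindent\emph{Step 4. Signs of the coefficients.}
By P\'olya's theorem, no component of $(1+\zeta)^{N'}g$ has a positive coefficient when $N'$ is large. This product is the symbol of a list of the same kind. The coefficient of $\zeta^l$ in its $i$th component is the sum in \eqref{levels} with $t=r^l$, and the other sums are empty.
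\end{proof}

\section{Existence conditions}

We begin with SLCP. A matrix $G$ is \emph{strictly semimonotone} if no $0\ne z\ge0$ satisfies $z_v(Gz)_v\le0$ for all $v$. This holds if and only if every principal submatrix $G'$ has a vector $z>0$ with $G'z>0$; see \cite{cot} and \cite[Section 3.9]{cps}.

\begin{theorem}\label{lcp}
A compact set $\cA$ is stably solvable for \eqref{slcp} if and only if it is power copositive. If it is not power copositive, there is an obstruction over $\cA_\eps$ for every $\eps>0$.
\end{theorem}

\begin{proof}
Let $\cA$ be power copositive. Diagonal perturbations do not change the graph, so $\cA_\eps$ is power copositive for small $\eps$. Suppose that $x$ is reversed by the lift of an instance over $\cA_\eps$. The adapted vector $z=x^+$ satisfies $z_iE[(Az)_i\mid\cF_i]\le0$, and hence $E[z_i^s(Az)_i]\le0$ for $s>0$. Lemma \ref{easy} gives $z=0$. But then $\Phi_G(x)=x$, so $x$ is not reversed. By Lemma \ref{degree}, the instance is solvable.

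Conversely, suppose that $\cA$ is not power copositive. Take the list of Theorem \ref{alt} with $\eta<\eps$. Form a layout in which scenario $k$ has weight $\pi_k$, matrix $C^k$ and nodes $(i,z_i^k)$ with $z_i^k>0$, where $(i,t)$ has owner $i$. By \eqref{levels}, the vector $x_{(i,t)}=t$ shows that the lift is not strictly semimonotone. So some principal submatrix $G$ has no $z>0$ with $Gz>0$. By separation, there is $0\ne y\ge0$ with $y^TG\le0$. Then $y^T\Phi_{G-\tau I}(x)\le0$ for all $x$ and all $\tau>0$. By Lemma \ref{ops}, $G-\tau I$ is an obstruction for small $\tau>0$, and Lemma \ref{embed} applies.
\end{proof}

For SAVE, the two signs of a variable must be distinguished. The \emph{sign graph} of $\cA$ has the vertices $(i,\sigma)$, where $1\le i\le n$ and $\sigma=\pm1$. It has an arc $(i,\sigma)\to(j,\sigma')$ if $i\ne j$ and $\sigma\sigma'a_{ij}<0$ for some $A\in\cA$. For $h\in\R^n$, put $\mathrm{sp}(h)=\{(i,\mathrm{sign}\,h_i):h_i\ne0\}$.

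\begin{definition}
The set $\cA$ is \emph{power coercive} if, for every strongly connected component $J$ of its sign graph, there are $p\in(1,\infty)$, $c>0$ and weights $w_{i\sigma}>0$ such that
\begin{equation}\label{coer}
\sum_{(i,\sigma)\in\mathrm{sp}(h)}w_{i\sigma}\,\sigma|h_i|^{p-1}(Ah-|h|)_i\ge c\sum_{(i,\sigma)\in\mathrm{sp}(h)}w_{i\sigma}|h_i|^p
\end{equation}
for all $A\in\cA$ and all $h$ with $\mathrm{sp}(h)\subseteq J$.
\end{definition}

For a signature matrix $\Sigma=\mathrm{diag}(\sigma_i)$, define a matrix $C(A,\Sigma)$ indexed by the vertices of the sign graph. It is the direct sum of $\Sigma A\Sigma-\Sigma$ on the indices $(i,\sigma_i)$ and the identity on the indices $(i,-\sigma_i)$. Let $\widehat\cA$ be the set of all $C(A,\Sigma)$ with $A\in\cA$. Its graph is the sign graph of $\cA$, and
\begin{equation}\label{signed}
(\Sigma A\Sigma-\Sigma)|h|=\Sigma(Ah-|h|)\qquad\text{when }\Sigma h\ge0 .
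\end{equation}
Since we may take $c\le1$, the set $\cA$ is power coercive if and only if $\widehat\cA$ is power copositive.

The last step in the proof of Theorem \ref{lcp} used a half-space containing the range. For SAVE, a reversed vector has mixed signs, and it does not supply such a half-space. The next lemma replaces that step.

\begin{lemma}\label{fold}
Consider SAVE, and suppose that all diagonal entries of the matrices in $\cA$ exceed $1$. If some lift over $\cA_\eps$ has a reversed vector, then there is an obstruction over $\cA_\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1. A critical lift.}
Among the lifts over $\cA_\eps$ that have a reversed vector, choose $G_0$ with the fewest nodes. By Lemma \ref{ops}(a), a reversed vector of any lift of this size has no zero coordinate. After subtracting a small positive multiple of $I$, we may assume that $G_0$ has a strictly reversed vector.

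Take $D$ as in Lemma \ref{ops}(c). Its diagonal entries exceed $1$, so it has no reversed vector. By compactness, there is a largest $\theta_*\in[0,1]$ for which $G=(1-\theta_*)G_0+\theta_*D$ has a reversed vector. We have $0<\theta_*<1$, and $G$ has no strictly reversed vector. Moreover, $(I-\Theta)G+\Delta$ is a lift for all small diagonal $\Theta$ and $\Delta$, whatever their signs. Indeed, with $\Theta'=\theta_*I+(1-\theta_*)\Theta$, it equals
$$(I-\Theta')\big(G_0+(I-\Theta')^{-1}(\Delta-\Theta D)\big)+\Theta'D .$$

Let $h$ be any reversed vector of $G$. Put $\Sigma=\mathrm{diag}(\mathrm{sign}\,h)$ and $Q=\Sigma(G-\Sigma)\Sigma$, so that $Q|h|\le0$. No $u$ satisfies $Qu<0$, since $\Sigma(|h|+tu)$ would be strictly reversed for small $t>0$. By Gordan's theorem, there is $0\ne y\ge0$ with $y^TQ=0$. In particular, $Q$ is singular. If some $u\in\ker Q$ were not a multiple of $|h|$, then $|h|+tu$ would be nonnegative and nonzero, with a zero coordinate, for some real $t$. The vector $\Sigma(|h|+tu)$ would be reversed, which is impossible. So $|h|$ spans $\ker Q$. In particular, $\Phi_G$ vanishes at every reversed vector of $G$.

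\medskip\noindent\emph{Step 2. A single reversed ray.}
Fix $h$, $\Sigma$, $Q$ and $y$ as above. For small $\theta>0$, the matrix $H=(I-\theta\Sigma)G+\theta I$ is a lift, and
$$x_v\Phi_H(x)_v=(1-\theta\Sigma_{vv})\,x_v\Phi_G(x)_v+\theta\big(x_v^2-\Sigma_{vv}x_v|x_v|\big).$$
The last term is nonnegative. So a vector $x$ reversed by $H$ is reversed by $G$, and $\Phi_G(x)=0$. Then the last term vanishes, which gives $\Sigma x\ge0$ and $\Sigma x\in\ker Q$. Thus every reversed vector of $H$ is a positive multiple of $h$. Since $H-\Sigma=(I-\theta\Sigma)(G-\Sigma)$, the vector $\ell=(I-\theta\Sigma)^{-1}\Sigma y$ satisfies
\begin{equation}\label{ell}
\ell^TH=\ell^T\Sigma,\qquad \Sigma\ell\ge0,\qquad \ell^Th>0 .
\end{equation}

\medskip\noindent\emph{Step 3. A point outside the range.}
Put $x^0=-h^-$. We claim that
$$\Phi_{H-\tau I}(x)=\Phi_{H-\tau I}(x^0)+\tau h$$
has no solution for small $\tau>0$. Suppose that it has solutions $x=x^0+d$ along a sequence $\tau\downarrow0$. With $q=|x|-|x^0|$, the equation reads
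\begin{equation}\label{diff}
Hd-q=\tau(d+h).
\end{equation}
As $x^0\le0$, we have $q_v=|d_v|$ if $d_v\le0$, and $q_v\le d_v$ if $d_v>0$. Hence $d_vq_v\le d_v|d_v|$, and
$$d_v\Phi_H(d)_v\le\tau d_v(d_v+h_v)\qquad\text{for all }v .$$
Along a subsequence, either $d\to0$, or $\|d\|$ is bounded away from zero and $d/\|d\|$ converges. In the second case, the limit is reversed by $H$, so it is $h/\|h\|$. In both cases, we eventually have $\ell^T(d+h)>0$, and $x_v<0$ whenever $h_v<0$. Then $q_v=-d_v$ where $h_v<0$, and $q_v=|d_v|\ge d_v$ where $h_v>0$. By \eqref{ell},
$$\ell^Tq\ge\ell^T\Sigma d=\ell^THd .$$
This contradicts \eqref{diff} and proves the claim. For small $\tau>0$, the matrix $H-\tau I$ is also a nondegenerate lift, so it is an obstruction.
\end{proof}

\begin{theorem}\label{ave}
A compact set $\cA$ is stably solvable for \eqref{save} if and only if $\cA S=\{AS:A\in\cA\}$ is power coercive for some signature matrix $S$. If all diagonal entries exceed $1$ and $\cA$ is not power coercive, there is an obstruction over $\cA_\eps$ for every $\eps>0$.
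\end{theorem}

\begin{proof}
The substitution $x\mapsto Sx$ shows that $\cA$ is stably solvable if and only if $\cA S$ is.

For sufficiency, we may therefore assume that $\cA$ is power coercive. Then so is $\cA_\eps$ for small $\eps$. Suppose that an adapted $h$ is reversed by the lift of an instance over $\cA_\eps$. Put $z_{(i,\sigma)}=(\sigma h_i)^+$ and $C=C(A,\Sigma)$, where $\Sigma(\omega)h(\omega)\ge0$. By \eqref{signed}, for $s>0$,
$$E\big[z_{(i,\sigma)}^s(Cz)_{(i,\sigma)}\big]=E\Big[z_{(i,\sigma)}^s\,\sigma E[(Ah-|h|)_i\mid\cF_i]\Big]\le0 .$$
Lemma \ref{easy} gives $h=0$, a contradiction. By Lemma \ref{degree}, the instance is solvable.

For necessity, suppose that no $\cA S$ is power coercive, and fix $\eps>0$. If the convex hull of $\{a_{ii}:A\in\cA\}$ meets $[-1,1]$ for some $i$, then there is a one-node lift $g$ over $\cA_\eps$ with $|g|<1$. Since $gx-|x|\le0$, it is an obstruction, and Lemma \ref{embed} applies. Otherwise, after passing to some $\cA S$, all diagonal entries exceed $1$. By Lemma \ref{embed}, it remains to prove the second assertion.

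Apply Theorem \ref{alt} to $\widehat\cA$ with $\eta<\min(\eps,1)$, and write $C^k=C(A^k,\Sigma^k)-\eta I$. A positive coordinate of $z^k$ at an index $(i,-\sigma_i^k)$ contributes a positive term to one sum in \eqref{levels}, and affects no other sum. We set all such coordinates to zero. Then \eqref{levels} still holds. Some $z^k$ is still nonzero, since otherwise one of the original sums would have been positive.

Put $h_i^k=\sigma_i^kz^k_{(i,\sigma_i^k)}$. Form a layout in which scenario $k$ has weight $\pi_k$, matrix $A^k-\eta I$ and nodes $(i,h_i^k)$ with $h_i^k\ne0$. By \eqref{levels} and \eqref{signed}, the vector $x_{(i,t)}=t$ is reversed by its lift. Lemma \ref{fold} gives an obstruction.
\end{proof}

\noindent{\bf Remark.} Both conditions pass to the convex hull of $\cA$. Hence the sufficiency statements hold on any probability space, provided that the partitions are finite and $b$ is integrable. One replaces $A$ and $b$ by their conditional means on the common refinement of the partitions.

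\medskip
For symmetric data, the conditions take a familiar form.

\medskip\noindent{\bf Case I.} Let the matrices in $\cA$ be symmetric with positive diagonal. Then $\cA$ is stably solvable for SAVE if and only if $h^TAh>h^T|h|$ for all $A\in\cA$ and $h\ne0$. By compactness, this inequality gives \eqref{coer} with $p=2$ and unit weights. Conversely, testing \eqref{coer} with $h=e_i$ forces $S=I$, so no $A\in\cA$ has a reversed vector. A minimizer of $h^TAh-h^T|h|$ on the unit sphere satisfies $Ah-|h|=\lambda h$, where $\lambda$ is the minimum. Hence $\lambda>0$.

\medskip\noindent{\bf Case II.} A compact set of symmetric matrices is stably solvable for SLCP if and only if all its members are strictly copositive. The proof is the same, with $z^TAz$ minimized over the nonnegative unit vectors.

\medskip
Without symmetry, no single exponent suffices. In the next two examples, we fix $s>0$ and $p\in(1,\infty)$ with $p\ne s+1$.

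\begin{example}
Consider SAVE with $\cA=\{M_1,M_2\}+(1+\eta)I$, where $\eta>0$ and
$$M_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2^{s+1}&-2^s\\-2&1\end{pmatrix}.$$
The two components of the sign graph correspond to $h\ge0$ and $h\le0$. For $h\ge0$, the forms $\sum_ih_i^s(M_lh)_i$ are
$$(h_1^s-h_2^s)(h_1-h_2)\ge0,\qquad ((2h_1)^s-h_2^s)(2h_1-h_2)\ge0 .$$
So \eqref{coer} holds on both components with exponent $s+1$, unit weights and $c=\eta$. Thus $\cA$ is stably solvable.

For small $\eta$, no weights work with exponent $p$. Otherwise, a limit of normalized weights would give $0\ne w\ge0$ such that, for all $h>0$,
$$(w_1h_1^{p-1}-w_2h_2^{p-1})(h_1-h_2)\ge0,\qquad(2^sw_1h_1^{p-1}-w_2h_2^{p-1})(2h_1-h_2)\ge0 .$$
In each product, the first factor must vanish where the second changes sign. This gives $w_1=w_2$ and $2^sw_1=2^{p-1}w_2$, a contradiction.
\end{example}

\begin{example}
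Consider SLCP with the single matrix $M+\eta I$, where $\eta>0$ and
$$M=\begin{pmatrix}1&0&-1&-1\\0&1&-1&-2\\-1&-1&2&L\\-1&-2^s&L&1+2^{s+1}\end{pmatrix}.$$
There is one block. On the faces $z_4=0$ and $z_3=0$, the form $\sum_iz_i^s(Mz)_i$ equals, respectively,
$$\sum_{i=1}^2(z_i^s-z_3^s)(z_i-z_3),\qquad (z_1^s-z_4^s)(z_1-z_4)+(z_2^s-(2z_4)^s)(z_2-2z_4).$$
Both are nonnegative, and the coefficient of $L$ is positive off these faces. By compactness, $M+\eta I$ is power copositive with exponent $s+1$ when $L=L(\eta)$ is large.

Again, exponent $p$ fails for small $\eta$. Otherwise, limiting weights $0\ne w\ge0$ would make $\sum_iw_iz_i^{p-1}(Mz)_i$ nonnegative on both faces. This form vanishes at $(1,1,1,0)$ and $(1,2,0,1)$, so its derivatives in $z_1$ and $z_2$ vanish there. This gives $w_1=w_2=w_3=w_4$ and $2^{p-1}w_2=2^sw_4$, a contradiction. With $p=2$, we obtain a deterministic matrix that is stably solvable, although no positive row scaling makes it strictly copositive.
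\end{example}

\section{A complexity dichotomy}

In this section, we show that an obstruction can act both as a Boolean variable and as a constraint. The set $\cA$ and the number $\eps$ are fixed. The input is an instance over $\cA_\eps$ with rational data, given scenario by scenario. A $Z$-matrix is a matrix with no positive off-diagonal entry.

\begin{assum}\label{H}
The set $\cA$ is finite and rational, and the following hold.
\begin{itemize}
\item[(i)] All diagonal entries exceed $1$ for SAVE, or exceed $0$ for SLCP.
\item[(ii)] The digraph with an arc from $j$ to $i$ for each off-diagonal entry $a_{ij}\ne0$ of each $A\in\cA$ is strongly connected.
\item[(iii)] No signature matrix $\Sigma$ makes all the matrices $\Sigma A\Sigma$, $A\in\cA$, into $Z$-matrices.
\end{itemize}
\end{assum}

Give the arc of $a_{ij}$ the sign of $-a_{ij}$, and give a walk the product of the signs of its arcs. If, for every $i$, all walks from $1$ to $i$ had one sign $\sigma_i$, then $\mathrm{diag}(\sigma_i)$ would violate (iii). By (ii), there are therefore walks of both signs from any index to any index.

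The \emph{output} of a node $v$ is $x_v$ for SAVE and $x_v^+$ for SLCP.

\begin{lemma}\label{parts}
Let $G$ be a rational obstruction.
\begin{itemize}
\item[(a)] For some rational $\beta^1$, the equation $\Phi_G(x)=\beta^1$ has finitely many solutions, none with a zero coordinate, and the output of some node takes at least two values on them.
\item[(b)] There are a node $v$, a vector $u=\pm e_v$, a rational $\beta^0$ and $t_0>0$ such that $\Phi_G(x)=\beta^0+tu$ has no solution for $-t_0\le t<0$, and has a solution without zero coordinates for $0<t\le t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The range $Y$ of $\Phi_G$ is a finite union of closed, rational, full-dimensional polyhedral cones, and it is not the whole space. The images of the coordinate hyperplanes lie in a finite union $W$ of hyperplanes.

For (a), take a rational $\beta^1\in Y\setminus W$. Its preimages lie in distinct open orthants, and each contributes $\pm1$ to the degree of the proper map $\Phi_G$. This degree is $0$, because $\Phi_G$ is not onto. So there are at least two preimages. The outputs determine a solution, which proves (a).

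For (b), join an interior point of $Y$ to a point outside $Y$ by changing one coordinate at a time. Choose the two points rational and generic, so that no corner of this path lies in $W$. Some step, parallel to $e_v$ say, goes from $Y\setminus W$ to the complement of $Y$. The line through this step meets $W$ in finitely many points. It meets $Y$ in finitely many disjoint closed intervals. One of them has positive length, since $Y\setminus W$ is open, and it is not the whole line. Let $\beta^0$ be an endpoint of this interval, and let $u$ point into the interval.
\end{proof}

\begin{theorem}\label{hard}
Let Assumption \ref{H} hold. If $\cA$ is power coercive (for SAVE) or power copositive (for SLCP), then every instance over $\cA_\eps$ is solvable when $\eps$ is small. Otherwise, for every rational $\eps>0$, it is NP-complete to decide whether an instance over $\cA_\eps$ is solvable.
\end{theorem}

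\begin{proof}
The first assertion is contained in Theorems \ref{lcp} and \ref{ave}. Solvability is in NP: guess an orthant and solve a linear program. We give a reduction from 3-SAT.

The same theorems provide an obstruction $G$ over $\cA_\eps$. Call a scenario with node set $\{v\}$ \emph{private} to $v$. Obstructions persist under small changes. So, by Lemma \ref{ops}(c), we may assume that the layout of $G$ is rational, and that each node $v$ has a private scenario whose matrix has a nonzero off-diagonal entry in row $i(v)$.

We connect layouts as follows. A node $v$ \emph{reads} a node $v'$ of another owner if we split off a part of weight $\theta m_v$ from a private scenario of $v$, and add $v'$ to that part. If the scenario has matrix $A$, this adds $\theta a_{i(v)i(v')}$ times the output of $v'$ to the equation of $v$. It also changes the equation of $v'$. We first ignore the latter change, and call the result the \emph{ideal system}.

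\medskip\noindent\emph{Step 1. The ideal system.} It has three kinds of components.

A \emph{variable} is a copy of $G$ with right-hand side $\beta^1$. Let $\xi$ be the output given by Lemma \ref{parts}(a), rescaled affinely so that its two largest possible values are $1$ and $0$. Any other possible value is at most $-\gamma$, for a fixed rational $\gamma>0$.

A \emph{wire} for an arc from $j$ to $i$ is one node with owner $i$ and one scenario, whose matrix $A$ defines that arc. It reads a node with owner $j$, with $\theta=1$. If that node has output $o$, the equation of the wire is $\Phi_{a_{ii}}(x)+a_{ij}o=\beta$. By (i), $\Phi_{a_{ii}}$ is an increasing bijection of $\R$ with a Lipschitz inverse. Take $\beta$ so large that $x>0$ for all possible values of $o$. Then the output is an affine function of $o$, whose slope has the sign of the arc. By following a suitable walk, a chain of wires produces an affine function of $\xi$, with slope of either prescribed sign, at a node with any prescribed owner.

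A \emph{test} is a copy of $G$ in which the node $v$ of Lemma \ref{parts}(b) reads at most three variables through separate chains. Consider an expression that is a rational constant plus at most three terms $\pm\xi$. Choose the signs of the chains, the fractions $\theta$ and the right-hand side so that the equation of the test is $\Phi_G(x)=\beta^0+tu$, where $t$ is a small positive multiple of this expression and always $|t|\le t_0$.

Given a formula, take one variable for each Boolean variable, together with a test of $\xi+\gamma/2$. For each clause, test the sum of its three literals minus $1/2$, where a literal is $\xi$ or $1-\xi$. No tested expression can be zero. The tests are all solvable exactly when the values $\xi$ are zeros and ones that satisfy the formula. Write the ideal system as $\Phi_K(x)=\beta$. Its components come from a finite collection that does not depend on the formula.

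\medskip\noindent\emph{Step 2. The instance.}
Let $N$ be the number of components. Arrange them in layers $1,2,\dots$ so that each component reads only earlier layers. A bounded number of layers suffices. Multiply the weights in layer $l$ by $(\delta/N)^l$. Add base nodes and a base scenario of weight $1$ as in Lemma \ref{embed}, with a rational nondegenerate $A^0$, and complete all scenarios with base nodes. Give the base nodes the right-hand side $\kappa\Phi_{A^0}(\mathbf 1)$, where $\mathbf 1$ is the vector of ones. The rational constants $0<\delta\ll\kappa\ll1$ will not depend on the formula. This instance is built in polynomial time.

We use the maximum norm and its operator norm. All implied constants are independent of the formula, $\delta$ and $\kappa$. Later layers add only a fraction $O(\delta)$ to any $m_v$. So the lift of the instance is within $O(\delta)$ of a matrix
$$G^0=\begin{pmatrix}A^0&0\\B&K\end{pmatrix},\qquad\|G^0\|=O(1).$$
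This matrix is block triangular with a bounded number of layers, and its diagonal blocks come from a finite set of nondegenerate matrices. By forward substitution, every linear piece of $\Phi_{G^0}$ has an inverse of norm $O(1)$. For small $\delta$, the same holds for the instance.

Suppose that the instance has a solution $(y,x)$, where $y$ is the base part. Then $\|(y,x)\|=O(1)$, so $\|y\|=O(\kappa+\delta)$ and $\|\Phi_K(x)-\beta\|=O(\kappa+\delta)$. Since $\Phi_G$ is proper, each variable component is uniformly close to an exact solution when $\kappa$ and $\delta$ are small. The inputs of each test are then close to those computed from these exact solutions. A failed ideal test has one of finitely many right-hand sides, each at a positive distance from the range of $\Phi_G$. So no ideal test fails, and the formula is satisfiable.

Conversely, a satisfying assignment gives a solution $x^*$ of the ideal system whose coordinates lie in a fixed finite set of nonzero numbers. Solve the linear system that represents the instance on the orthant of $(\kappa\mathbf 1,x^*)$. Its solution is
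$$(\kappa\mathbf 1+O(\delta),\ x^*+O(\kappa+\delta)).$$
For small $\kappa$ and $\delta/\kappa$, it lies in that orthant, so it solves the instance.
\end{proof}

Unless P $=$ NP, condition (iii) cannot simply be omitted. Lifts of $Z$-matrices are $Z$-matrices, and their complementarity problems can be solved by linear programming \cite{cps}. The following examples show that two classical existence conditions do not survive partial information.

\begin{example}
Consider SAVE with the single matrix
$$A=\begin{pmatrix}2&4&4\\4&2&4\\4&4&2\end{pmatrix}.$$
Its singular values are $10$, $2$ and $2$. So $Ax-|x|=b$ is uniquely solvable for every $b$ \cite{mm}, also after small perturbations of $A$. However, $h=(1,-1,0)^T$ gives $h^TAh=-4<0=h^T|h|$. By Case I, $\{A\}$ is not stably solvable. Assumption \ref{H} holds, so the NP-complete case of Theorem \ref{hard} applies.
\end{example}

\begin{example}
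Consider SLCP with the single $4\times4$ matrix defined by $(Az)_i=z_i-3z_{i+1}+3z_{i+2}$, with indices modulo $4$. If $0\ne z\ge0$ and $z_i(Az)_i\le0$ for all $i$, then $z_i>0$ implies $z_{i+1}>0$. So $Az\le0$, which contradicts $\sum_i(Az)_i=\sum_iz_i$. Thus $A$ is strictly semimonotone, and all its principal submatrices are $Q$-matrices. There is one block, and \eqref{cop} with $z=e_i+e_{i+1}$ would give $w_{i+1}>2w_i$ for all $i$, which is impossible. Assumption \ref{H} holds, so the NP-complete case applies again.
\end{example}

\section{Conclusions}

We have determined the compact sets of matrices for which stochastic absolute value equations, or stochastic linear complementarity problems, are solvable for all finite distributions, right-hand sides, information structures and small diagonal perturbations. The conditions are power coercivity, up to a change of signs, and power copositivity. Under Assumption \ref{H}, their failure makes solvability of the perturbed instances NP-complete. We have not settled the exact conditions for nested information alone, the conditions when no perturbation is allowed, or the complexity for sets outside Assumption \ref{H}.

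\end{document}
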